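# A derivative-free proof of the Dey–Srinivasan improvement for a complex elliptically contoured distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Konno (2007) proved that the Dey–Srinivasan type estimator of the scale matrix improves on the James–Stein type estimator, under the Stein loss, in a complex elliptically contoured linear model with at least as many residual degrees of freedom as variables. We prove this theorem without integration by parts, derivatives of eigenvalues or eigenvectors, or the joint density of the eigenvalues. The proof uses Ky Fan's minimum principle and one conditional second moment. The risk inequality holds for every density generator. It is strict whenever the dimension is at least two and the risks are finite.

*Key words:* covariance matrix, Stein loss, Cholesky decomposition, orthogonal projection, Ky Fan's principle.

*MSC:* primary 62H12; secondary 62F10.

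## 1 Introduction

We study the complex linear model

$$Y=C\beta+E. \tag{1}$$

Here $Y$ is an observed $N\times p$ matrix, $C$ is a known $N\times m$ matrix of rank $m$, and $\beta$ is unknown. We assume that $n=N-m\ge p$ and that $E$ has a probability density of the form

$$\operatorname{Det}(\Sigma)^{-N}f(\operatorname{Tr}(\Sigma^{-1}e^*e)),\qquad e\in\mathbb C^{N\times p}.$$

The positive definite Hermitian matrix $\Sigma$ is to be estimated. No further condition is placed on the generator $f$. We write $*$ for the conjugate transpose and put $\|B\|^2=\operatorname{Tr}(B^*B)$.

For real normal data, James and Stein (1961) improved on the sample covariance matrix by weighting the columns of its Cholesky factor. Stein (1977) and Dey and Srinivasan (1985) obtained a further improvement by putting the same weights on its eigenvalues. Kubokawa and Srivastava (1999) extended both comparisons to real elliptically contoured errors, and Konno (2007) extended them to the model (1). The second comparison is Konno's main result, his Theorem 2.1.

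The proofs of the second comparison known to us all rest on a Stein–Haff identity for estimators that modify the sample eigenvalues. Given that identity, only a few lines remain; see, for example, Tsukuma (2015, Proposition 2.3). The work lies in establishing the identity. This takes an integration by parts, together with either a differential calculus for the spectral decomposition or the joint density of the eigenvalues.

In this paper we compare the two estimators directly. Each is the same positive combination of residual sums of squares and products. The James–Stein residuals come from regression on the first $r$ variables, and the Dey–Srinivasan residuals from regression on the first $r$ principal components. After standardization, the former have $(n-r)(p-r)$ degrees of freedom. We show that the latter are smaller on average. The key observation is that subtracting the smallest eigenvalue of $\Sigma$ from all its eigenvalues cannot decrease the standardized residual, and it removes one column of the standardized data from the definition of the principal components. Repeating this step reduces the problem to a count of degrees of freedom.

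The tools are classical: the extremal principle of Fan (1949), and the comparison of two minimizers familiar from penalty methods (Fiacco and McCormick, 1968). To our knowledge, their use to prove this theorem is new. The theorem itself is Konno's.

Section 2 states three lemmas and deduces the theorem. Section 3 proves the lemmas from first principles.

## 2 Main Result

Choose an $N\times n$ matrix $B$ whose columns are an orthonormal basis for the orthogonal complement of the column space of $C$. Put $Z=B^*Y$ and $S=Z^*Z$. Integrating out the other $m$ rows shows that, for any square matrix $A$ with $AA^*=\Sigma$,

$$Z=GA^*,\qquad G=(g_1,\dots,g_p)\ \text{ has density } f_0(\|g\|^2)\text{ on }\mathbb C^{n\times p}, \tag{2}$$

where $f_0(t)=\int_{\mathbb C^{m\times p}}f(t+\|x\|^2)\,dx$. In particular $S$ is almost surely nonsingular, and the constant

$$c=\frac{\mathbb E\|G\|^2}{np}\in(0,\infty]$$

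does not depend on $\beta$, $\Sigma$ or $A$. The risk $\mathcal R(\hat\Sigma,\Sigma)\in[0,\infty]$ is the expectation of the Stein loss

$$\mathcal L(\hat\Sigma,\Sigma)=\operatorname{Tr}(\hat\Sigma\Sigma^{-1})-\log\operatorname{Det}(\hat\Sigma\Sigma^{-1})-p. \tag{3}$$

### 2.1 Projection lemmas

Fix $r$ with $1\le r<p$. Let $\mathcal P_r$ be the set of orthogonal projections on $\mathbb C^n$ of rank $n-r$. Given a Hermitian matrix $M$, call $Q\in\mathcal P_r$ *optimal for* $M$ if it minimizes $\operatorname{Tr}(QM)$ over $\mathcal P_r$. The first two lemmas are standard.

**Lemma 2.1** *Suppose that $c<\infty$. If $Q\in\mathcal P_r$ is a Borel function of $g_1,\dots,g_{k-1}$, then $\mathbb E\|Qg_k\|^2=(n-r)c$.*

**Lemma 2.2** (Fan, 1949) *Let the Hermitian matrix $M$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and corresponding orthonormal eigenvectors $w_1,\dots,w_n$. Then $I_n-\sum_{i\le r}w_iw_i^*$ is optimal for $M$, and every optimal projection commutes with $M$.*

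The third lemma is deterministic. It replaces a projection that depends on all the columns by projections that depend only on earlier columns.

**Lemma 2.3** *Let $a_1\ge\dots\ge a_p>0$. There are Borel functions $Q_k=Q_k(g_1,\dots,g_k)\in\mathcal P_r$, $r\le k<p$, with the following property. For Lebesgue almost every $G$, each $Q$ that is optimal for $\sum_{j=1}^p a_jg_jg_j^*$ satisfies*

$$\|QG\|^2<\sum_{k=r+1}^p\|Q_{k-1}g_k\|^2. \tag{4}$$

The three proofs are in Section 3.

### 2.2 Comparison of the estimators

Write $S=TT^*=ULU^*$, where $T$ is lower triangular, $U$ is unitary, and $L=\operatorname{Diag}(\ell_1,\dots,\ell_p)$ with $\ell_1\ge\dots\ge\ell_p>0$. Put

$$v_k=(n+p+1-2k)^{-1},\qquad V=\operatorname{Diag}(v_1,\dots,v_p),$$

so that $0<v_1<\dots<v_p$. The James–Stein and Dey–Srinivasan type estimators are

$$\hat\Sigma^{(JS)}=TVT^*,\qquad \hat\Sigma^{(DS)}=UVLU^*.$$

The columns $h_k$ of $H=Z(T^*)^{-1}$ form an orthonormal basis of the column space of $Z$. So do the columns $\tilde h_k$ of $\tilde H=ZUL^{-1/2}$. Define

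$$P_r=I_n-\sum_{k\le r}h_kh_k^*,\qquad \tilde P_r=I_n-\sum_{k\le r}\tilde h_k\tilde h_k^*.$$

Since $Z^*H=T$ and $Z^*\tilde H=UL^{1/2}$, the two estimators equal $\sum_kv_kZ^*h_kh_k^*Z$ and $\sum_kv_kZ^*\tilde h_k\tilde h_k^*Z$. Writing $v_k=v_1+\sum_{r<k}(v_{r+1}-v_r)$, we obtain

$$\begin{aligned}
\hat\Sigma^{(JS)}&=v_1S+\sum_{r=1}^{p-1}(v_{r+1}-v_r)\,Z^*P_rZ,\\
\hat\Sigma^{(DS)}&=v_1S+\sum_{r=1}^{p-1}(v_{r+1}-v_r)\,Z^*\tilde P_rZ.
\end{aligned}\tag{5}$$

We compare these sums term by term.

**Proposition 2.1** *If $c<\infty$ and $1\le r<p$, then*

$$\mathbb E\operatorname{Tr}(Z^*\tilde P_rZ\Sigma^{-1})<(n-r)(p-r)c=\mathbb E\operatorname{Tr}(Z^*P_rZ\Sigma^{-1}).$$

**Proof.** For every choice of $A$ in (2) and every orthogonal projection $Q$, we have $\operatorname{Tr}(Z^*QZ\Sigma^{-1})=\|QG\|^2$.

For the equality, take $A$ lower triangular. Since $GA^*=HT^*$, the first $r$ columns of $G$ and of $H$ have the same span. Thus $P_r$ is a function of $g_1,\dots,g_r$ and annihilates them. Apply Lemma 2.1 to each term of $\|P_rG\|^2=\sum_{k>r}\|P_rg_k\|^2$.

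For the inequality, write $\Sigma=\Gamma\operatorname{Diag}(a_1,\dots,a_p)\Gamma^*$ with $\Gamma$ unitary and $a_1\ge\dots\ge a_p>0$. Take $A=\Gamma\operatorname{Diag}(a_1,\dots,a_p)^{1/2}$. Then

$$\sum_{j=1}^p a_jg_jg_j^*=ZZ^*=\tilde HL\tilde H^*,$$

and $\tilde P_r$ is optimal for this matrix by Lemma 2.2. Hence (4) holds almost surely with $Q=\tilde P_r$. By Lemma 2.1, its right side has expectation $(n-r)(p-r)c$. $\square$

**Theorem 2.1** (Konno, 2007) *In the model (1) with the loss (3),*

$$\mathcal R(\hat\Sigma^{(DS)},\Sigma)\le\mathcal R(\hat\Sigma^{(JS)},\Sigma)$$

*for every $f$, $\beta$ and $\Sigma$. The two risks are either both finite or both infinite. If they are finite and $p\ge2$, the inequality is strict.*

**Proof.** The estimators coincide when $p=1$, so let $p\ge2$. Both have determinant $\operatorname{Det}(V)\operatorname{Det}(S)$. Therefore (5) gives

$$\mathcal L(\hat\Sigma^{(JS)},\Sigma)-\mathcal L(\hat\Sigma^{(DS)},\Sigma)=\sum_{r=1}^{p-1}(v_{r+1}-v_r)\operatorname{Tr}\{Z^*(P_r-\tilde P_r)Z\Sigma^{-1}\}.$$

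If $c<\infty$, Proposition 2.1 shows that the right side is integrable and has positive mean, which proves all the assertions.

If $c=\infty$, then (5) and the inequality $\log x\le x/2$ show that each loss is at least $v_1\|G\|^2/2-p$. Both risks are then infinite. $\square$

The comparison with the usual estimator, Konno's Proposition 2.2, follows from the same count.

**Corollary 2.1** *In the same setting, $\mathcal R(\hat\Sigma^{(JS)},\Sigma)\le\mathcal R(n^{-1}S,\Sigma)$. The inequality is strict if $p\ge2$ and the risks are finite.*

**Proof.** If $c=\infty$, both risks are infinite, as above. Otherwise (5) and Proposition 2.1 give

$$\mathbb E\operatorname{Tr}(\hat\Sigma^{(JS)}\Sigma^{-1})=c\sum_{k=1}^pv_k\{(n-k+1)(p-k+1)-(n-k)(p-k)\}=cp,$$

which equals $\mathbb E\operatorname{Tr}(n^{-1}S\Sigma^{-1})$. The loss of $n^{-1}S$ minus that of $\hat\Sigma^{(JS)}$ therefore has mean $p\log n-\sum_k\log(n+p+1-2k)$. The numbers $n+p+1-2k$ have average $n$, so this mean is zero for $p=1$ and positive for $p\ge2$, by strict concavity of the logarithm. $\square$

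**Remark 2.1** The proof of Theorem 2.1 works for any weights $0<v_1<\dots<v_p$. It also works for real elliptically contoured errors, with orthogonal matrices in place of unitary ones. It does not yield Konno's risk identity for general unitarily invariant estimators, which the theorem does not require.

## 3 Proofs of Lemmas

We first indicate what these lemmas replace. As Konno (2007, Section 3) explains, there are three established routes to the Stein–Haff identity. Stein (1977) integrates by parts in the observations, as do Kubokawa and Srivastava (1999) and Konno himself. Haff (1979) integrates by parts in the Wishart matrix. Both routes then differentiate the eigenvalues and eigenvectors. Sheena (1995) integrates by parts against the joint density of the eigenvalues. Homogeneity of the two estimators would reduce the elliptical case to the normal case, but each route would still need the identity there.

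A relative of Proposition 2.1 occurs in reduced-rank estimation of a mean matrix with independent normal errors of equal variance. There the rank $r$ truncated singular value decomposition has at least $np-(n-r)(p-r)$ degrees of freedom (Mukherjee et al., 2015). That bound also comes from integration by parts, and Hansen (2017) supplies the justification needed where singular values coincide.

None of these results is used below.

### 3.1 Proof of Lemma 2.1

By (2), the conditional law of $g_k$ given $g_1,\dots,g_{k-1}$ is unitarily invariant. Hence $\mathbb E[g_kg_k^*\mid g_1,\dots,g_{k-1}]=\gamma I_n$ for a random scalar $\gamma$. All entries of $G$ have the same second moment, so $\mathbb E\gamma=c$. Therefore $\mathbb E\|Qg_k\|^2=\mathbb E[\gamma\operatorname{Tr}Q]=(n-r)c$. $\square$

### 3.2 Proof of Lemma 2.2

For $Q\in\mathcal P_r$, the numbers $q_i=\|Qw_i\|^2$ lie in $[0,1]$ and have sum $n-r$. Thus

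$$\operatorname{Tr}(QM)-\sum_{i>r}\lambda_i=\sum_{i\le r}(\lambda_i-\lambda_r)q_i+\sum_{i>r}(\lambda_r-\lambda_i)(1-q_i)\ge0,$$

and the stated projection attains equality. Equality forces $Qw_i=0$ when $\lambda_i>\lambda_r$, and $Qw_i=w_i$ when $\lambda_i<\lambda_r$. Being Hermitian, $Q$ then preserves the remaining eigenspace as well, so it commutes with $M$. $\square$

### 3.3 Proof of Lemma 2.3

Put $a_{p+1}=0$ and define

$$W_k=\sum_{j\le k}g_jg_j^*,\qquad M_k=\sum_{j\le k}(a_j-a_{k+1})g_jg_j^*.$$

Then $M_p$ is the matrix in the lemma, and

$$M_k=M_{k-1}+(a_k-a_{k+1})W_k. \tag{6}$$

Choose $Q_r\in\mathcal P_r$ to annihilate $g_1,\dots,g_r$. It is optimal for the positive semidefinite matrix $M_r$, and $\operatorname{Tr}(Q_rW_r)=0$. For $r<k<p$, choose $Q_k$ optimal for $M_k$, keeping $Q_k=Q_{k-1}$ when $a_k=a_{k+1}$. Each $Q_k$ can be taken to be a Borel function of $g_1,\dots,g_k$: whenever a basis of an eigenspace is needed, apply Gram–Schmidt to the projections of the coordinate vectors onto it. Finally put $Q_p=Q$.

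For $r<k\le p$, equation (6) gives

$$(a_k-a_{k+1})\operatorname{Tr}\{(Q_{k-1}-Q_k)W_k\}=\operatorname{Tr}\{(Q_{k-1}-Q_k)M_k\}+\operatorname{Tr}\{(Q_k-Q_{k-1})M_{k-1}\}. \tag{7}$$

Both terms on the right are nonnegative by optimality. Since either $a_k>a_{k+1}$ or $Q_k=Q_{k-1}$, it follows that

$$\operatorname{Tr}(Q_kW_k)\le\operatorname{Tr}(Q_{k-1}W_k)=\operatorname{Tr}(Q_{k-1}W_{k-1})+\|Q_{k-1}g_k\|^2. \tag{8}$$

Sum (8) over $k=r+1,\dots,p$. As $\operatorname{Tr}(Q_pW_p)=\|QG\|^2$, this gives (4) with $\le$ in place of $<$.

For strictness, fix $g_1,\dots,g_{p-1}$. The commutator of $Q_{p-1}$ and $M_p$ is a polynomial in the real and imaginary parts of $g_p$, with quadratic part

$$a_p(Q_{p-1}g_pg_p^*-g_pg_p^*Q_{p-1}).$$

This is not identically zero, because a projection of rank $n-r$, with $0<n-r<n$, is not a scalar matrix. So for almost every $g_p$, the projection $Q_{p-1}$ does not commute with $M_p$, and by Lemma 2.2 it is not optimal for $M_p$. For $k=p$, the first term on the right of (7) is then positive and (8) is strict. Fubini's theorem gives (4) for almost every $G$. $\square$
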